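# The best-fit heuristic for rectangular strip packing: A tight asymptotic ratio of 4/3 for few distinct widths and an average-case analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best-fit heuristic of Burke, Kendall and Whitwell for strip packing, with left placement. Imahori and Yagiura proved that its worst-case ratio without rotations is $\Theta(\log n/\log\log n)$ for $n$ rectangles, yet observed that its solutions improve as $n$ grows. We determine its asymptotic worst-case performance. Let $h_{\rm OPT}$ be the optimal height and $h_{\max}$ the largest height of a rectangle. For rectangles of fixed orientation with $d$ distinct widths, the heuristic uses height at most $\frac43h_{\rm OPT}+O(d^{1/3}n^{2/3})h_{\max}$. For integer widths in a strip of width $W$, the additive term can be replaced by $O(W^3)h_{\max}$. For arbitrary widths, the height is at most $2h_{\rm OPT}+O(\log n)h_{\max}$. Neither $4/3$ nor $2$ can be lowered.

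We also give average-case bounds for fixed orientations. If the widths are arbitrary but distinct, and the heights are independent with densities bounded below on $(0,1]$, the factor $4/3$ holds in expectation with additive term $O(\sqrt{n\log n})$. The factor tends to 1 as the largest width tends to 0. For independent uniform rectangles the expected waste is $O(\sqrt n)$, which is the optimal order.

*Keywords:* Rectangular strip packing; Best-fit heuristic; Asymptotic approximation ratio; Average-case analysis

## 1. Introduction

The rectangular strip packing problem asks for a placement of given rectangles in a strip of fixed width that uses the least height. The *best-fit heuristic* of Burke et al. [3] is a standard practical method for it. The heuristic repeatedly takes the lowest segment of the current skyline and puts on it the widest rectangle that fits.

Imahori and Yagiura [9] implemented the heuristic in $O(n\log n)$ time. They proved that its worst-case ratio is $\Theta(\log n/\log\log n)$ for fixed orientations and unbounded when rotations are allowed. Their experiments showed the opposite trend: the more rectangles, the closer the solution was to optimal. In their bad instances, the optimal packing is about as high as the longest vertical side of a single rectangle. Their analysis therefore does not identify the performance on large instances, and it does not treat typical ones.

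This paper addresses both questions for the left placement strategy analyzed in [9]. Let the strip have width 1. Write $h_{\rm BF}$ for the height used by the heuristic, $A$ for the total area, and $d$ for the number of distinct widths. Orientations are fixed unless stated otherwise.

* **Arbitrary widths (Theorem 1).** We have $h_{\rm BF}\le 2A+O(\log n)h_{\max}$. No factor below 2 is valid against $h_{\rm OPT}$, even with an additive term $o(n)h_{\max}$. The same holds with $90^\circ$ rotations if $h_{\max}$ denotes the longest side.
* **Few distinct widths (Theorem 2).** We have
$$h_{\rm BF}\le \tfrac43h_{\rm OPT}+28\min\{d/w_{\min}^2,\ d^{1/3}n^{2/3}\}\,h_{\max},$$
where $w_{\min}$ is the smallest width. The factor $4/3$ is best possible. This covers cutting-stock instances and instances with integer widths in a strip of fixed width.
* **Random heights (Theorem 3).** Let the widths be arbitrary but distinct, and let the heights be independent with densities bounded below on $(0,1]$. The factor $4/3$ then holds in expectation, with additive term $O(\sqrt{n\log n})$. If the largest width $w_{\max}$ is at most $1/2$, so does the factor $1/(1-w_{\max})$.
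* **Random rectangles (Theorem 4).** For independent uniform rectangles, and more generally for bounded heights and a distribution symmetric about width $1/2$, the expected waste is $O(\sqrt n)$.

Consider sequences of instances with $n\to\infty$ and $h_{\rm OPT}=\Omega(nh_{\max})$. The supremum of the limiting ratio over all such sequences is exactly 2. Over those with $d=o(n)$, it is exactly $4/3$.

The main difficulty is that the heuristic builds no shelves. Rectangles end at different levels, and gaps appear between them. We show that these gaps drift toward the right wall, and that their total area is small if there are few widths or the heights are random. A weighting argument then handles the gaps along the wall. With many widths and adversarial heights the drift can be blocked, which gives the factor 2.

Section 2 defines the problem and reviews earlier work. Section 3 describes the heuristic and its basic properties. Sections 4 and 5 treat arbitrary widths and few widths, Section 6 treats random instances, and Section 7 concludes.

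## 2. Rectangular strip packing problem

### 2.1. Problem description

We are given $n$ rectangles, where rectangle $i$ has width $w_i\in(0,1]$ and height $h_i>0$. They must be placed without overlap, with sides parallel to the axes, in the strip $[0,1]\times[0,\infty)$. The minimum possible height is $h_{\rm OPT}$, and $h_{\rm OPT}\ge A=\sum_iw_ih_i$. In the two lower-bound constructions we use a strip of width $W$ instead, which is only a change of scale. In proofs we abbreviate $h_{\max}$ to $h$.

### 2.2. Literature review

Coffman et al. [4] obtained asymptotic ratios 2, 1.7 and 1.5 for level algorithms. Golan [7] reached $4/3$, Baker et al. [1] reached $5/4$, and Kenyon and Rémila [11] gave an asymptotic approximation scheme. These guarantees hold for all instances, and the algorithms achieve them by imposing a structure on the packing. The bottom-left rule, which imposes none, has absolute ratio 3 for decreasing widths [2] and at most $13/6$ for an order due to Hougardy and Zondervan [8].

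For best-fit, the closest work is [9]. We know of no earlier constant-factor or average-case guarantee for it. The lower bound in [9] shows that a constant-factor guarantee for all instances needs an additive term $\Omega(\log n/\log\log n)h_{\max}$. If all heights are equal, best-fit coincides with first-fit decreasing for bin packing, whose asymptotic ratio is $11/9$ [10]. Our weighting argument uses the general technique of [10].

For uniform random rectangles, an optimal packing has expected waste $\Theta(\sqrt n)$, and Coffman and Shor [5] designed an algorithm attaining this order. Theorem 4 shows that best-fit attains it too. Its proof follows the idea of balancing large against small items, as in Lueker's analysis of bin packing [12]. Spontaneous compaction under a leftmost placement rule has also been proved for first-fit storage allocation in a stationary queueing model [6]. We do not use that result.

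## 3. The best-fit heuristic

The heuristic selects the lowest segment of the skyline, taking the leftmost in case of a tie. It places the widest unplaced rectangle that fits at the left end of this segment, preferring the tallest among equal widths. If nothing fits, it raises the segment to its lower neighbor. Burke et al. [3] also try two other placement strategies and keep the best result. Our upper bounds carry over to that combination, while our lower bounds concern left placement.

Let $(x_i,y_i)$ be the lower left corner of rectangle $i$. We say that $i$ *ends* at level $y_i+h_i$. The *row* at level $t$ consists of the rectangles with $y_i\le t<y_i+h_i$. Its *gaps* are the maximal intervals that it leaves uncovered.

The heuristic can be viewed as an upward sweep through the *event levels*, namely 0 and the levels where rectangles end. At an event level, the ending rectangles are removed from the row. The resulting maximal uncovered intervals, called *free intervals*, are then filled from left to right. Each receives, at the left end of its uncovered part, the widest unplaced rectangle that fits, until none fits.

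This description is equivalent to the original one. A leftover gap is raised to the level at which the first of its neighbors ends. Hence the lowest segments at an event level $t>0$ are exactly the free intervals containing a rectangle that ends at $t$. All other free intervals are old gaps, into which nothing fits.

Let $T=\max_iy_i$, so that $h_{\rm BF}\le T+h$. For any real $t<T$, call rectangle $i$ *remaining* at $t$ if $y_i>t$. Let $m(t)$ and $M(t)$ be the smallest and largest remaining widths. Thus $m$ is nondecreasing and $M$ is nonincreasing.

**Lemma 1.** *The following hold for $0\le t<T$.*

(a) *Every gap of row $t$ is shorter than $m(t)$.*

(b) *Row $t$ has a rectangle touching the left wall, called its* leader. *Its width is at least $M(t)$ and is nonincreasing in $t$.*

(c) *Every rectangle of row $t$ has width in $[m(t-h),M(t-h)]$.*

(d) *If $x_i>0$, the left side of rectangle $i$ touches another rectangle of row $y_i$.*

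**Proof.** Parts (a) and (d) follow from the filling rule. The first leader is a widest rectangle. When a leader ends, its free interval starts at the wall and can hold any unplaced rectangle, so it receives a widest one. This proves (b). A rectangle of row $t$ has $y_i>t-h$, which proves (c). □

Let $\sigma$ be the supremum of the levels $t\in[0,T)$ whose row has exactly one rectangle, with $\sigma=0$ if there are none. Every row in $[\sigma,T)$ has at least two rectangles.

**Lemma 2.** *If $\sigma>0$, there is an $L>1/2$ such that all leaders below level $\sigma$ have width at least $L$, and every rectangle in a row $t\ge\sigma$ has width greater than $1-L$.*

**Proof.** For some $t_0<\sigma$, the rows in $[t_0,\sigma)$ consist of one and the same rectangle. Let $L$ be its width. Lemma 1 gives $1-L<m(t_0)\le M(t_0)\le L$ and the claim about leaders. A rectangle in a row $t\ge\sigma$ is either this rectangle or is remaining at $t_0$. □

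Let $\ell(t)$ be the total width of row $t$, and let $g(t)\ge0$ be the length of its gap at the right wall. The other gaps are *interior*, and $J(t)=1-\ell(t)-g(t)$ is their total length. Each interior gap lies immediately to the left of a unique rectangle. The *interior waste* is
$$U=\int_0^TJ(t)\,dt .$$
Since $g(t)<w_{\max}$, integration gives $(1-w_{\max})T\le A+U$. Hence, if $w_{\max}<1$,
$$h_{\rm BF}\le\frac{A+U}{1-w_{\max}}+h. \tag{1}$$

## 4. Asymptotic ratio for arbitrary widths

We begin with instances in which very flat rectangles keep the interior gaps from moving.

**Lemma 3.** *For every $c\in[1,2)$ there are $\delta>0$ and instances with arbitrarily large $n$, $h_{\max}=1$ and $w_{\min}\ge\delta$, such that $h_{\rm BF}\ge c\,h_{\rm OPT}+\delta n$.*

**Proof.** Fix integers $k\ge2$ and $N\ge1$, and use a strip of width $W=2k+2$. Choose
$$2-1/k<z_0<z_1<\dots<z_{N+1}<2$$
so that the differences $\eta_r=z_{r+1}-z_r$ satisfy $\eta_{r+1}=k\eta_r$. For $1\le j\le k$, define the cell
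$$C_{r,j}=[\,W-(k-j+1)z_r,\ W-(k-j)z_r\,].$$
Let $\theta>0$ be sufficiently small. We specify each rectangle by its width and the levels that it is intended to occupy, which determine its height.

| Rectangle | Width | Intended levels |
|---|---|---|
| starter $j$, $1\le j<k$ | $W-jz_0$ | $[(j-1)\theta,\ j\theta)$ |
| leader $0$ | $W-kz_0$ | $[(k-1)\theta,\ 1/2)$ |
| leader $r$, $1\le r\le N$ | $W-kz_r$ | $[r-1/2,\ r+1/2)$ |
| spacer $(0,j)$ | $z_0$ | $[(k-j)\theta,\ (2k-j)\theta)$ |
| spacer $(r,j)$, $1\le r\le N$ | $z_r$ | $[r-(k+1-j)\theta,\ r+(k+1-j)\theta)$ |
| body $(r,j)$, $0\le r<N$ | in $(1,1+1/k)$ | from the top of spacer $(r,j)$ to the bottom of spacer $(r+1,j)$ |

The bodies have distinct widths, decreasing in the order of their intended bottom levels. Among spacers of equal width, the heights are nonincreasing in that order, as the tie-breaking rule requires. Starters and leaders are wider than 2, spacers are wider than bodies, and nothing fits in a gap shorter than 1.

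We verify that the intended levels are the actual ones. At levels $0,\theta,\dots,(k-1)\theta$, the starters and then leader 0 are placed at the left wall. Each leaves an interval of length exactly $z_0$, which receives a spacer. Thus spacer $(0,j)$ fills $C_{0,j}$.

Suppose that $r<N$, and that the row consists of leader $r$ and the spacers $(r,j)$ in their cells. Three things happen next.

1. The spacers end in the order $j=k,\dots,1$. The free interval of spacer $(r,j)$ is exactly $C_{r,j}$. No spacer of width at most $z_r$ is unplaced, so body $(r,j)$ is put at the left end of this cell. The leftover is shorter than 1.
2. Leader $r$ is replaced by leader $r+1$. The leftover has length $k\eta_r<1$.
3. The bodies end in the order $j=1,\dots,k$. The free interval of body $(r,j)$ runs from the left end of $C_{r+1,j}$ to the right end of $C_{r,j}$. Its length is $z_{r+1}+(k-j)\eta_r$, which lies in $[z_{r+1},z_{r+2})$. So spacer $(r+1,j)$ fills $C_{r+1,j}$, and the leftover is shorter than 1.

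By induction, $h_{\rm BF}\ge N$.

A shelf of height 1 can hold $2k$ bodies. It can also hold at least $k/2$ of the leaders $0,\dots,N$, since they are narrower than 3. For small $\theta$, the starters and spacers have total height at most 1. Hence $h_{\rm OPT}\le N/2+2N/k+4$, while $n=(2k+1)N+2k$. Fix $k$ with $c(1/2+2/k)<1$ and let $N$ grow. □

**Lemma 4.** *Every instance satisfies $h_{\rm BF}\le2A+(2+\frac12\ln(2n))\,h_{\max}$.*

**Proof.** By Lemma 1(b), a row has no more gaps than rectangles. Let $t_0$ be the first level in $[0,T)$ with $m(t_0)>1/(2n)$, or $T$ if there is none. Below $t_0$ we have $\ell(t)\ge1/2$, by Lemma 1(a).

For $t_0+h\le t<T$, put $\rho=m(t)/m(t-h)\ge1$. Parts (a) and (c) of Lemma 1 give $1-\ell(t)\le\rho\,\ell(t)$. Therefore
$$1-2\ell(t)\le\frac{\rho-1}{\rho+1}\le\tfrac12\bigl(\ln m(t)-\ln m(t-h)\bigr).$$
The integral of the right side over $[t_0+h,T)$ telescopes to at most $\frac h2\ln(2n)$. The levels in $[t_0,t_0+h)$ contribute at most $h$ to $\int_0^T(1-2\ell)$. Thus $T-2A\le h+\frac h2\ln(2n)$. □

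When rotations are allowed, regard each side of length at most 1 of a remaining rectangle as a remaining width, and let $h$ be the longest side in the instance. Lemmas 1 and 4 then hold with the same proofs. For a lower bound, take $n$ rectangles of size $(\frac12+\varepsilon)\times\frac12$. The heuristic stacks them with the long side horizontal and uses height $n/2$, whereas $h_{\rm OPT}\le\lceil n/2\rceil(\frac12+\varepsilon)$. The tower-removal step of [3] does not apply to this packing, and in general it only improves a solution. We obtain the following theorem.

**Theorem 1.** *The best-fit heuristic satisfies $h_{\rm BF}\le2h_{\rm OPT}+O(\log n)h_{\max}$. No bound $c\,h_{\rm OPT}+o(n)h_{\max}$ with $c<2$ holds for all instances. Both statements remain true with $90^\circ$ rotations if $h_{\max}$ denotes the longest side.*

## 5. Asymptotic ratio for few distinct widths

Orientations are fixed from now on.

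### 5.1. Adverse instances

With equal heights, the asymptotic ratio is $11/9$. One rectangle of a different height is enough to raise it to $4/3$.

**Lemma 5.** *For every $c\in[1,4/3)$ there are an integer $W$, a number $\delta>0$, and instances with integer widths in a strip of width $W$, $h_{\max}=1$ and arbitrarily large $n$, such that $h_{\rm BF}\ge c\,h_{\rm OPT}+\delta n$.*

**Proof.** Fix integers $k\ge2$ and $r\ge1$. Put $Q=3^k$ and $W=4Q$. For $1\le j\le k$, define
$$u_j=\frac{3^j-1}2,\qquad a_j=Q+u_j,\qquad b_j=Q+1-u_j,\qquad N_j=r\,2^j3^{k-j}.$$
The instance has one starter of width $2Q+1$ and height $1/2$. All other rectangles have height 1. There are $2N_j$ of width $a_j$ for $1\le j\le k$, and $N_j$ of width $b_j$ for $2\le j\le k$. Let $n'=n-1$ be their number.

The starter is placed first. It splits the strip into a left lane of width $2Q+1$ and a right lane of width $2Q-1$. We claim that the heuristic performs $N_j$ rounds for each of $j=k,k-1,\dots,2$ in turn, as follows.

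* At an integer level, the right lane receives a rectangle of width $a_j$. The leftover $Q-1-u_j$ is less than $b_j$, the smallest unplaced width.
* Half a unit higher, the left lane receives one rectangle of width $a_j$ and one of width $b_j$. These fill it exactly.

The left lane is full, and the rectangle in the right lane is at the left end of that lane. So the free interval at each step is exactly one lane, and the claim follows by induction. The widths $a_j$ and $b_j$ are exhausted in the same round.

After these rounds only width $a_1=Q+1$ remains. The right lane receives one such rectangle. From half a unit higher on, all rectangles in a row are wider than $W/4$. Consequently no row ever contains more than three rectangles, and $h_{\rm BF}\ge n'/3$.

On the other hand, $b_j+3a_{j-1}=W$ and $2N_{j-1}=3N_j$. So all rectangles of height 1, except those of width $a_k$, can be put four to a shelf. Since $n'\ge2N_1$,
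$$h_{\rm OPT}\le\frac{n'}4+2N_k+1\le n'\left(\frac14+\Bigl(\frac23\Bigr)^{k-1}\right)+1.$$
Fix $k$ large enough and let $r$ grow. □

### 5.2. Reduction to the interior waste

The next lemma holds for every instance. It shows that any excess over $4/3$ is due to interior gaps.

**Lemma 6.** $h_{\rm BF}\le\frac43h_{\rm OPT}+3U+10h_{\max}$.

**Proof.** For $0\le t<T$, put
$$\tilde g(t)=\min\{g(t),m(t-2h)\},\qquad e(t)=J(t)+g(t)-\tilde g(t).$$
Then $\ell=1-\tilde g-e$. By Lemma 1(a), $g(t)-\tilde g(t)\le m(t)-m(t-2h)$, and the integral of this difference telescopes. Hence
$$\int_0^Te(t)\,dt\le U+2h. \tag{2}$$
By Lemma 1(c), every rectangle in row $t$ has width at least $\tilde g(t)$. In particular, a row with three or more rectangles has $\tilde g(t)\le1/4$.

*The weights.* Call a rectangle *big* if its width exceeds $1/3$. Let $\tau$ be the highest level at which a big rectangle is placed, and let $v$ be the width of one placed there. If there is no big rectangle, put $\tau=0$. Call a level $t\in[\sigma,T)$ *early* if $t<\tau$, and *late* if $t\ge\tau+2h$. At an early level, the leader has width at least $v$.

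Let $\gamma$ be the maximum of $1/4$ and the values of $\tilde g$ at early levels. Suppose that $\gamma>1/4$, and that it is attained at the early level $t^*$. That row contains its leader, another rectangle of width at least $\gamma$, and a gap of length at least $\gamma$. Therefore
$$v+2\gamma\le1\quad\text{and}\quad m(t^*-2h)\ge\gamma\qquad(\text{if }\gamma>1/4). \tag{3}$$
In all cases $1/4\le\gamma<1/3$.

Put $\beta=2\gamma-\frac12\ge0$. The *weight* of a rectangle is its width, plus $\beta$ if it is big. Let $\varphi(t)$ be the total weight of row $t$. We claim that
$$\varphi(t)\ge3\gamma-2e(t) \tag{4}$$
at all early and late levels, apart from a set of measure at most $h$.

*Early levels.* If $\gamma=1/4$, then $\varphi=\ell\ge3/4-e$. So assume $\gamma>1/4$. A row with two big rectangles has
$$\varphi\ge1-\gamma-e+2\beta=3\gamma-e.$$
By (3), a row with one big rectangle and $\tilde g\le v/2$ has
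$$\varphi\ge1-v/2-e+\beta\ge3\gamma-e.$$
Call the other early levels *exceptional*. They have one big rectangle and $\tilde g>v/2$. To bound their measure, we use the following observation.

> Suppose that at an event level $t'<\tau$, a free interval contains an interval $I$ of length at least $v$ that does not overlap the leader just below $t'$. Then a rectangle of width at least $v$, other than a leader, is placed at $t'$.

Indeed, if a new leader is placed in this free interval, it is no wider than the old one and leaves $I$ uncovered. When the first non-leader of the free interval is chosen, the rectangle of width $v$ is still unplaced and fits. This proves the observation.

Let $t$ be exceptional, and let $R$ be the rightmost rectangle of its row. It is not the leader, and $w_R+g(t)\ge2\tilde g(t)>v$. It ends at a level $t'\le t+h$. If $t'<\tau$, the observation applies with $I=[x_R,1]$. It applies again whenever the rectangle so obtained ends below $\tau$. Thus every row in $[t',\tau)$ has two big rectangles, and no level at or above $t+h$ is exceptional. It follows that the exceptional levels have measure at most $h$.

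*Late levels.* First suppose that row $t$ has at least three rectangles. If $\gamma=1/4$, then (4) follows from $\tilde g\le1/4$. Otherwise each rectangle has width at least $m(t-h)\ge m(t^*-2h)\ge\gamma$, so $\varphi\ge3\gamma$.

Now suppose that row $t$ consists of its leader and one more rectangle $R$. Since $y_R>t-h\ge\tau+h$, Lemma 1(c) shows that every rectangle in row $y_R$ has width in $[m(t-2h),1/3]$. Also $g(t)<m(t)\le1/3$, so
$$x_R=1-g(t)-w_R>1/3.$$
Hence the rectangle touching the left side of $R$ in row $y_R$ is not the leader of that row. So $x_R$ exceeds the width of that leader by at least $m(t-2h)$. Leaders do not get wider, and therefore $J(t)\ge m(t-2h)\ge\tilde g(t)$. It follows that
$$\varphi\ge1-\tilde g-e\ge1-2e\ge3\gamma-2e.$$
This proves the claim.

*Comparison with an optimal packing.* Cut horizontally every rectangle that crosses level $\sigma$ in the best-fit packing. Make the same cuts on these rectangles in an optimal packing. A piece keeps the weight of its rectangle.

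By Lemma 2, no two of the leader pieces from below $\sigma$ can meet a common horizontal line. Nor can such a piece meet a common horizontal line with a piece from above $\sigma$. These leader pieces have total height $\sigma$. In the optimal packing, the pieces from above $\sigma$ are therefore confined to a set of levels of measure at most $h_{\rm OPT}-\sigma$.

Each horizontal line meets at most two big rectangles, so it carries weight at most $1+2\beta=4\gamma$. Together with (2) and (4), this gives
$$3\gamma(T-\sigma-3h)-2(U+2h)\le\int_\sigma^T\varphi(t)\,dt\le4\gamma(h_{\rm OPT}-\sigma).$$
Divide by $3\gamma\ge3/4$ to obtain $T\le\frac43h_{\rm OPT}+\frac83U+\frac{25}3h$. The lemma follows from $h_{\rm BF}\le T+h$. □

### 5.3. Bounding the interior waste

Put $D=\min\{d/w_{\min}^2,\ d^{1/3}n^{2/3}\}$, and note that $D\ge1$.

**Lemma 7.** $U\le6Dh_{\max}$.

**Proof.** Split $[0,T)$ into at most $d$ *phases*, the maximal intervals on which the set of remaining widths is constant. Consider a phase $[p,p')$ with width set $S$, and let $\mu=\min S$. We show that
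$$\int_p^{p'}J(t)\,dt\le5h/\mu^2. \tag{5}$$

All rows in $[p+h,p')$ use only widths from $S$. At an event level in $(p+h,p')$, a *refill* is the processing of one free interval that contains an ending rectangle. Let $X$ be the multiset of widths of the ending rectangles in this interval, and let $\Gamma$ be the total length of the old gaps in it. Let $Y$ be the multiset of widths placed there. No width is exhausted inside a phase, so $Y$ is obtained by repeatedly taking the largest element of $S$ that fits. Call the refill *neutral* if $Y=X$, and *active* otherwise.

*Active refills.* For $w\in S$, let $w^+$ be the next larger element of $S$, with $w^+=1$ for the largest element. For a multiset $Z$ of widths, put
$$f(Z)=\sum_{w\in Z}w\,w^+ .$$
The value of $f$ on any row lies in $[0,1]$, and a neutral refill does not change it.

In an active refill, sort $X$ and $Y$ in nonincreasing order and delete their longest common prefix, leaving $X'$ and $Y'$. Let $r$ be the length of the free interval minus the total width of this prefix. The widths in $X'$ sum to $r-\Gamma$.

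The multiset $Y'$ is nonempty, since otherwise an element of $X'$ would still fit. Its first element $c$ is the largest element of $S$ not exceeding $r$, so $r\le c^+$. By the choice of the prefix, every $w\in X'$ is less than $c$, and hence $w^+\le c$. Consequently
$$f(Y)-f(X)\ge c\,c^+-c\,(r-\Gamma)\ge c\,\Gamma\ge\mu\Gamma .$$
Summing over the phase gives
$$\sum_{\text{active}}\Gamma\le1/\mu. \tag{6}$$

*Neutral refills.* Define the *moment* of a row as $\int x\,dx$ over its covered set. It lies in $[0,1/2]$. An active refill increases it by at most $\Gamma$, because newly covered points lie in old gaps.

For an ending rectangle $R$, let $g_R\ge0$ be the length of the gap immediately to its left just before it ends. A neutral refill covers the same set as would be covered by pushing the ending rectangles to the left end of the free interval. Each such $R$ would move by at least $g_R$, so the moment falls by at least $\mu\sum_Rg_R$. By (6),
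$$\sum_{\text{neutral}}\ \sum_{R\text{ ending}}g_R\le\frac1\mu\left(\frac12+\frac1\mu\right). \tag{7}$$

*Charging the gaps.* For a rectangle $R$ that occurs in a row in $[p+h,p'-h)$, let $\hat g_R$ be the largest length of the gap immediately to its left in these rows. Suppose that $\hat g_R>0$, and follow this gap upward from a level where the maximum is attained.

The gap changes only in a refill containing it. If that refill is neutral and $R$ does not end, the new gap to the left of $R$ has length $\Gamma$, so it is no shorter. Since $R$ ends below $p'$, we eventually reach either an active refill containing the gap or a neutral refill in which $R$ ends. The gap then has length at least $\hat g_R$, and it is counted in (6) or (7). Within one refill, different rectangles $R$ have different gaps. Thus
$$\sum_R\hat g_R\le\frac3{2\mu}+\frac1{\mu^2}.$$
Each $R$ is present for a height of at most $h$, and the first and last $h$ units of the phase contribute at most $2h$. This proves (5).

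Summing (5) over all phases gives $U\le5dh/w_{\min}^2$. For the other bound, let $\zeta=(d/n)^{1/3}$. In a phase with $\mu<\zeta$, Lemma 1(a) shows that $J(t)$ is at most $\zeta$ times the number of rectangles in the row. All such phases together contribute at most $\zeta nh$. The other phases contribute at most $5dh/\zeta^2$. The sum is $6d^{1/3}n^{2/3}h$. □

Lemmas 5–7 and inequality (1) yield our main theorem.

**Theorem 2.** *For $n$ rectangles of fixed orientation with $d$ distinct widths in a strip of width 1,*
$$h_{\rm BF}\le\tfrac43h_{\rm OPT}+28Dh_{\max},\qquad D=\min\{d/w_{\min}^2,\ d^{1/3}n^{2/3}\}.$$
*If $w_{\max}<1$, then also $h_{\rm BF}\le(A+6Dh_{\max})/(1-w_{\max})+h_{\max}$.*

*In particular, integer widths in a strip of integer width $W$ give $h_{\rm BF}\le\frac43h_{\rm OPT}+28W^3h_{\max}$. The supremum over $W$ of the asymptotic worst-case ratio for such instances is exactly $4/3$.*

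The additive term in Theorem 2 is $o(n)h_{\max}$ whenever $d=o(n)$. By Lemma 3, this condition cannot be dropped, even when the widths are bounded away from zero.

## 6. Average-case performance

### 6.1. Arbitrary widths and random heights

The instances of Lemma 3 depend on precise timing. We now show that random heights prevent this, however the distinct widths are chosen.

**Lemma 8.** *Let $n\ge2$ and let the widths be fixed and pairwise distinct. Let the heights be independent with values in $(0,1]$, each having a density that is at least $\lambda>0$ throughout $(0,1]$. Then $\mathbb E\,U=O(\lambda^{-1}\sqrt{n\log n})$, with an absolute implied constant.*

**Proof.** Different rectangles end at levels that are sums of different sets of heights. So almost surely no two end at the same level. Let $0=t_0<t_1<\dots<t_\kappa=T$ be the event levels up to $T$. *Step* $s<\kappa$ is the interval $[t_s,t_{s+1})$, and $R_s$ is the rectangle that ends at $t_{s+1}$.

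As before, $g_R$ denotes the length of the gap immediately to the left of $R$ just before it ends. If any rectangle is placed in the free interval of $R$, call the first one the *successor* of $R$. Its left side is at $x_R-g_R$. Every rectangle is the successor of at most one rectangle.

Fix an integer $q\ge1$. A step belongs to *epoch* $i\in\{1,\dots,q\}$ if $(i-1)/q<m(t_s)\le i/q$. It is *fresh* if, in addition, every rectangle in its row is wider than $(i-1)/q$. By Lemma 1(c), the steps that are not fresh lie within the first unit of height of their epochs. They contribute at most $q$ to $U$.

*A deterministic bound.* We claim that
$$\sum_{s\text{ fresh}}g_{R_s}\le n/q+q(2+\ln q). \tag{8}$$
The terms that are at most $1/q$ sum to at most $n/q$. Consider the other terms in epoch $i$. By Lemma 1(a), they occur only if $i\ge2$.

Let $Z$ be the last rectangle placed among those of width at most $i/q$. Epoch $i$ ends at level $y_Z$. The rectangle $Z$ is remaining throughout the epoch, so $w_Z>(i-1)/q$. The step ending at $y_Z$ contributes at most 1.

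In every other step under consideration, the free interval of $R_s$ is longer than $(i-1)/q+1/q\ge w_Z$, and $Z$ is unplaced. So $R_s$ has a successor of width at least $w_Z$. Likewise, every rectangle of width at least $w_Z$ that ends below $y_Z$ has a successor of width at least $w_Z$. Following successors from $R_s$, we thus reach a rectangle of width at least $w_Z$ in the row just below $y_Z$.

There are at most $q/(i-1)$ such rectangles. The $R_s$ that lead to the same one lie on a single chain of successors. Along this chain the left side moves left by $g_R$ at each replacement, so these values $g_R$ sum to at most 1. Epoch $i$ therefore contributes at most $1+q/(i-1)$ through terms exceeding $1/q$. Summing over $i$ proves (8).

*The probabilistic step.* Let $\mathcal H_s$ record the identities and levels of the first $s$ endings. Since the widths are distinct, the choices in the sweep depend on the heights only through these endings. Hence $\mathcal H_s$ determines the row at $t_s$, whether $s<\kappa$, and whether step $s$ is fresh. Given $\mathcal H_s$, the heights of the rectangles $R$ in the row are independent, each conditioned only to exceed $t_s-y_R$.

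Let $F_R(z)$ be the conditional probability that $R$ ends above $t_s+z$. The assumption on the densities implies that the conditional density of the residual height of $R$ at $z$ is at least $\lambda F_R(z)$. Therefore, for each $R$ in the row,
$$\Pr(R_s=R\mid\mathcal H_s)\ge\lambda\int_0^\infty\prod_{R'\text{ in the row}}F_{R'}(z)\,dz=\lambda\,\mathbb E[t_{s+1}-t_s\mid\mathcal H_s].$$
Multiply by the length of the gap immediately to the left of $R$, and sum over the row. This gives
$$\mathbb E[g_{R_s}\mid\mathcal H_s]\ge\lambda\,\mathbb E[J(t_s)(t_{s+1}-t_s)\mid\mathcal H_s].$$
Summing over the fresh steps and using (8), we obtain
$$\mathbb E\,U\le q+\lambda^{-1}\bigl(n/q+q(2+\ln q)\bigr).$$
Take $q=\lceil\sqrt{n/\ln n}\,\rceil$, and note that $\lambda\le1$. □

Combining Lemma 8 with Lemma 6 and with (1) gives the following theorem.

**Theorem 3.** *Under the assumptions of Lemma 8, with fixed orientations,*
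$$\mathbb E\,h_{\rm BF}\le\tfrac43\,\mathbb E\,h_{\rm OPT}+O(\lambda^{-1}\sqrt{n\log n}).$$
*If $w_{\max}\le1/2$, then also*
$$\mathbb E\,h_{\rm BF}\le\frac{\mathbb E\,A}{1-w_{\max}}+O(\lambda^{-1}\sqrt{n\log n}).$$

We have $\mathbb EA\ge\frac\lambda2\sum_iw_i$. So for fixed $\lambda$, the ratio $\mathbb Eh_{\rm BF}/\mathbb Eh_{\rm OPT}$ tends to 1 whenever $w_{\max}\to0$ and $\sum_iw_i/\sqrt{n\log n}\to\infty$. No distributional assumption on the widths is needed.

### 6.2. Symmetric distributions

For widths symmetric about $1/2$, Lemma 2 gives asymptotic optimality directly.

**Theorem 4.** *Let the rectangles have fixed orientations and be independent copies of a random pair $(w_1,h_1)\in(0,1)\times(0,1]$ that has the same distribution as $(1-w_1,h_1)$. Then*
$$\mathbb E\,h_{\rm BF}\le\mathbb E\,A+4\sqrt n+1.$$

**Proof.** Put $G(u)=\sum_{w_i>u}h_i$ and $\bar G(u)=\sum_{w_i\ge u}h_i$. If $\sigma>0$, take $L$ from Lemma 2. Every row in $[\sigma,T)$ has at least two rectangles, so
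$$G(1-L)\ge\sigma+2(T-\sigma)\quad\text{and}\quad\bar G(L)\ge\sigma.$$
If $\sigma=0$, these inequalities hold with $L=1$. In both cases,
$$2T\le\sup_{u\in[0,1]}\bigl(G(1-u)+\bar G(u)\bigr).$$
For each fixed $u$, symmetry gives $\mathbb E[G(1-u)+\bar G(u)]=n\,\mathbb Eh_1=2\,\mathbb EA$.

Sort the rectangles by decreasing width, and let $\epsilon_i$ be independent random signs. The standard symmetrization inequality and Doob's $L^2$ maximal inequality give
$$\mathbb E\sup_u|G(u)-\mathbb EG(u)|\le2\,\mathbb E\max_j\Bigl|\sum_{i\le j}\epsilon_ih_{(i)}\Bigr|\le4\sqrt n .$$
The same bound holds for $\bar G$. Hence $\mathbb ET\le\mathbb EA+4\sqrt n$, and $h_{\rm BF}\le T+1$. □

For independent uniform widths and heights, Theorem 4 gives expected height $n/4+O(\sqrt n)$. The optimum in this model is $n/4+\Theta(\sqrt n)$ [5], so the order of the waste is best possible.

## 7. Conclusions

On sequences of instances with fixed orientations, $n\to\infty$ and $h_{\rm OPT}=\Omega(nh_{\max})$, the best-fit heuristic with left placement has worst limiting ratio exactly 2. The ratio drops to exactly $4/3$ when the number of distinct widths is $o(n)$. For distinct widths and heights distributed as in Lemma 8, the factor $4/3$ holds in expectation up to an additive $O(\sqrt{n\log n})$. On uniform random rectangles, the heuristic is asymptotically optimal.

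Our average-case theorems do not cover the experiments in [9], which allow rotations and use instances obtained from perfect packings. They also give no useful bound when a typical row contains about $\sqrt n$ rectangles. These cases remain open, as do the exact ratios of the other two placement strategies of [3].
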